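# Adapting paths against zero-determinant strategies with longer memory: traps at memory two and the cost of confinement

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated prisoner's dilemma, a positively correlated zero-determinant (pcZD) strategy makes its own payoff an increasing linear function of the opponent's payoff. If $2P<T+S<2R$ and both players have memory one, such a strategy is known to lead a payoff-improving opponent to unconditional cooperation, with or without discounting. Here, we keep the opponent's memory and the exact payoff relation, and lengthen only the memory of the pcZD player. We first show that the known result fails at memory two. For every such game, every slope greater than one, the baseline payoff $(T+S)/2$, and every discount factor above an explicit bound, we construct a memory-two pcZD strategy against which the opponent has a strict local maximum that is not optimal. For an explicit range of slopes, a memory-two extortioner produces a non-strict one. We then show that, for every slope greater than one and every baseline between $P$ and $R$, a pcZD strategy can hold the opponent's four conditional cooperation probabilities within $\varepsilon$ of their initial values, behind payoff barriers of depth $\varepsilon$. This holds outside an arbitrarily small fixed fraction of initial strategies. Memory $O(\log(1/\varepsilon))$ and expected game length $\varepsilon^{-2+o(1)}$ suffice, and we prove that both orders are necessary.

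## Keywords

Prisoner's dilemma, repeated games, discount factor, zero-determinant strategies, adapting path, memory

## 1 Introduction

Individuals who meet repeatedly can reward cooperation and punish defection [1]. The repeated prisoner's dilemma (RPD) is the standard model of this situation. One of its basic questions is whether a player with a fixed strategy can teach a self-interested opponent to cooperate.

Press and Dyson [2] found zero-determinant (ZD) strategies, which enforce a linear relation between the two payoffs. Those with positive slope are called pcZD strategies, and they include the extortionate [2] and generous [3] strategies. The theory has been extended to discounted games [4, 5], general action spaces [6], and longer memory [7]. Dimou and McAvoy [8] proved that every enforceable relation can be enforced by a simple reactive learning strategy. Thus, long memory gives no new relations.

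On numerical evidence, Press and Dyson conjectured that an opponent who gradually improves its payoff against their extortioner reaches the largest available payoff. Chen and Zinger [9] proved this for all adapting paths against memory-one pcZD strategies when $2P<T+S<2R$. Miyagawa, Mamiya and Ichinose [10] extended the theorem to discounted games.

The closest work on the limits of this theorem is by Mirani and McAvoy [11], who studied memory-one players without discounting. They found suboptimal endpoints when the condition on $T+S$ is dropped, and also when the fixed player is not ZD. More generally, local maxima are known to arise when a policy observes only part of the state [12]. These results do not cover a player who enforces the relation exactly in a game with $2P<T+S<2R$.

In this study, we ask whether the relation itself leads the opponent to cooperation. We show that it does not, and that two rounds of memory suffice for a counterexample. With more memory, adaptation can be stopped almost everywhere. We determine the memory needed for this up to a constant factor, and the game length up to logarithmic factors.

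## 2 Model

Players $X$ and $Y$ choose actions $a,b\in\{\mathrm C,\mathrm D\}$ in rounds $t=0,1,\dots$. The outcome is written $o=ab$, and in formulas $\mathrm C=1$ and $\mathrm D=0$. As in [10], we set $(R,P)=(1,0)$. The payoff pair $u=(u_X,u_Y)$ is $(1,1)$, $(S,T)$, $(T,S)$ and $(0,0)$ for CC, CD, DC and DD, respectively. Throughout,

$$S<0,\qquad T>1,\qquad \theta\equiv T+S<2 .$$

For a discount factor $\delta\in(0,1)$ and a function $h$ of the outcome, let

$$\langle h\rangle=(1-\delta)\,\mathbb E\sum_{t\ge0}\delta^t h(o_t).$$

The average payoffs are $s_X=\langle u_X\rangle$ and $s_Y=\langle u_Y\rangle$. The expected game length is $1/(1-\delta)$.

The adaptive player $Y$ uses a memory-one strategy $\boldsymbol q=(q_0;q_1,q_2,q_3,q_4)\in[0,1]^5$. It cooperates with probability $q_0$ in the first round, and with probabilities $q_1,q_2,q_3,q_4$ after CC, DC, CD, DD. We write $\bar{\boldsymbol q}=(q_1,\dots,q_4)$.

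A strategy of $X$ assigns a cooperation probability to each history. It has *memory $m$* if, on histories of length at least $m$, this probability depends only on the last $m$ outcomes. In particular, $X$ has no clock or private register.

Fix a slope $\chi>1$ and a baseline $\kappa\in[0,1]$. We call a strategy of $X$, of any memory, *pcZD* if

$$s_X-\kappa=\chi(s_Y-\kappa) \tag{1}$$

holds against every strategy of $Y$, of any memory. Such strategies are also called autocratic [6, 8]. Extortionate strategies have $\kappa=0$, and generous strategies have $\kappa=1$.

Define

$$\alpha=\frac{\chi-1}{\chi+1}\,\frac{2-\theta}{T-S},\qquad \beta=\frac{\chi-1}{\chi+1}\,\frac{\theta}{T-S},\qquad \mu=\alpha+\beta>0 .$$

If $\theta>0$, then $\alpha,\beta\in(0,1)$. Equation (1) is equivalent to $\langle g\rangle=0$, where

$$g=\frac{2\,[u_X-\kappa-\chi(u_Y-\kappa)]}{(\chi+1)(T-S)}=b-a-\mu\Big(\frac{u_X+u_Y}{2}-\kappa\Big). \tag{2}$$

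Cooperation by $Y$ raises $u_X$ and lowers $u_Y$. Hence

$$g(\mathrm{CD})<g(\mathrm{CC})=-\mu(1-\kappa)\le0\le\mu\kappa=g(\mathrm{DD})<g(\mathrm{DC}). \tag{3}$$

## 3 Result

We fix the strategy of $X$ and regard $s_Y$ as a function of $\boldsymbol q$.

**Definition 1.** An *adapting path* is a continuous path in $[0,1]^5$ along which $s_Y$ strictly increases. A *trap* is a local maximum of $s_Y$ on $[0,1]^5$ that is not a global maximum. A strategy $\boldsymbol q$ is *$\varepsilon$-confined* if every continuous path that starts at $\boldsymbol q$ and changes one of $q_1,\dots,q_4$ by more than $\varepsilon$ passes through a strategy with payoff at most $s_Y(\boldsymbol q)-\varepsilon$.

We use continuous paths, as in [9], because a player who can make arbitrary jumps can move directly to a best reply. By uniform continuity of $s_Y$, confinement also restricts the discrete paths of [10] when their steps are small enough.

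For $0<\theta<2$, memory-one pcZD strategies have no traps [9, 10]. Our first theorem shows that this bound on memory cannot be raised.

**Theorem 1.** *Assume $0<\theta<2$, $\chi>1$, and $1-\delta\le\min(\alpha,\beta)/5$.*

*(a) For $\kappa=\theta/2$, there is a memory-two pcZD strategy against which $\boldsymbol q^*=(0;1,0,1,1)$ is a trap. It is a strict local maximum, and all five partial derivatives of $s_Y$ are nonzero there.*

*(b) If also $\alpha\ge\beta(2\alpha+\beta)$, there is a memory-two extortionate strategy against which $\boldsymbol q^*=(1;1,0,1,1)$ is a trap. This trap is not strict, since $s_Y$ is constant in the $q_3$ direction.*

The extra condition in (b) holds in each of these games when $\chi$ is close enough to 1.

The second theorem covers all slopes $\chi>1$ and all baselines. Volume means Lebesgue measure on $[0,1]^5$.

**Theorem 2.** *Fix $T,S$, $\chi>1$, $\kappa\in[0,1]$ and $\eta\in(0,1)$. There is a constant $\Gamma$ such that the following hold for all sufficiently small $\varepsilon>0$.*

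*(a) If $1-\delta\le\varepsilon^2/(\Gamma\log^8(1/\varepsilon))$, there is a pcZD strategy of memory at most $\Gamma\log(1/\varepsilon)$ against which all $\boldsymbol q$ in a set of volume at least $1-\eta$ are $\varepsilon$-confined. No adapting path from this set raises $s_Y$ by more than $\Gamma\varepsilon$ or reaches a global maximum.*

*(b) If the $\varepsilon$-confined strategies have volume at least $\eta$ against a pcZD strategy of memory $m\ge1$, then $m\ge\log_4(\eta/(6\varepsilon))$.*

*(c) If they have volume at least $\eta$ against any strategy of $X$, then $1-\delta\le\Gamma\varepsilon^2\log^2(1/\varepsilon)$.*

Part (a) follows from a description of the functions $s_Y$ that are compatible with Eq. (1). Let $\Pi$ be the set of the 15 deterministic memory-one rules of $X$ other than Repeat, which copies $X$'s own last action. For $\pi\in\Pi$, let $u^\pi(x)$ be the stationary payoff pair against $\bar{\boldsymbol q}=x\in(0,1)^4$. The convex hull $\mathcal P(x)$ of these pairs is the feasible region studied in [13]. Let $L(x)$ and $U(x)$ be the least and greatest values of $s_Y$ on the intersection of $\mathcal P(x)$ with the line (1).

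**Theorem 3.** *Fix $T,S$, $\chi>1$, $\kappa\in[0,1]$, a compact set $K\subset(0,1)^4$, and $\Lambda,\rho>0$. There are constants $\Gamma,\varepsilon_0>0$ with the following properties.*

*(a) Every pcZD strategy satisfies $L(\bar{\boldsymbol q})-\Gamma(1-\delta)\le s_Y(\boldsymbol q)\le U(\bar{\boldsymbol q})+\Gamma(1-\delta)$ on $[0,1]\times K$.*

*(b) Let $f:K\to\mathbb R$ be $\Lambda$-Lipschitz with $L+\rho\le f\le U-\rho$. If $0<\varepsilon<\varepsilon_0$ and $1-\delta\le\varepsilon^2/(\Gamma\log^8(1/\varepsilon))$, some pcZD strategy of memory at most $\Gamma\log(1/\varepsilon)$ satisfies $|s_Y(\boldsymbol q)-f(\bar{\boldsymbol q})|\le\varepsilon$ on $[0,1]\times K$.*

Distances between strategies are measured in the maximum norm.

The proofs are organized as follows. We describe $X$ by a finite machine whose states carry levels that record the accumulated imbalance in Eq. (1). For Theorem 1, a small machine punishes forgiveness: if $Y$ cooperates after being exploited, play is sent toward an alternation of CD and DC. For Theorem 3, a larger machine estimates $\bar{\boldsymbol q}$ and pays $Y$ about $f(\bar{\boldsymbol q})$. It writes its state into its own actions, so that logarithmic memory suffices. A rapidly oscillating $f$ gives Theorem 2(a). The lower bounds come from limiting the oscillations of $s_Y$.

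## 4 Proof

### 4.1 Best replies and machines

Consider $\ell=(1-S)(1-u_X)+(T-1)(1-u_Y)$. It vanishes at CC and DC, and it takes the positive values $T-S$ at DD and $(T-S)(2-\theta)$ at CD. Under Eq. (1), $\langle\ell\rangle$ is a strictly decreasing function of $s_Y$. We obtain the following familiar fact.

**Lemma 1.** *Against a pcZD strategy, $\boldsymbol q$ maximizes $s_Y$ if and only if $Y$ almost surely never defects.*

A *machine* has finitely many states, each of which prescribes an action of $X$. Its first state may be random. The next state is drawn from a distribution that depends on the present state and on $Y$'s action.

Suppose that play is divided into *stages* of one or more rounds, and that each stage starts in a state with a real *level* $z$. Let $z_*$ be the mean of the first level. For a stage of length $l$ with outcomes $o_0,\dots,o_{l-1}$, put

$$z^+=z_*+\delta^{-l}\Big(z-z_*+\sum_{t<l}\delta^tg(o_t)\Big). \tag{4}$$

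Assume that the next level has conditional mean $z^+$. If stage $j$ starts in round $\tau_j$ with level $z_j$, then the expectation of

$$\sum_{t<\tau_j}\delta^tg(o_t)-\delta^{\tau_j}(z_j-z_*)$$

does not depend on $j$, whatever $Y$ does. It is zero for $j=0$, and letting $j\to\infty$ gives $\langle g\rangle=0$. This is the telescoping argument of [14, 6, 8], applied to stages.

**Lemma 2.** *A machine whose next level always has conditional mean (4) enforces Eq. (1).*

A machine defines a strategy: after each history, cooperate with the conditional probability that the machine does so. This probability does not depend on $Y$'s strategy, and the law of play is unchanged [15]. Impossible histories may be treated arbitrarily. If the state in some round is known, then by the Markov property the conditional law of later states depends only on that state and the outcomes from that round on. We obtain the following lemma.

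**Lemma 3.** *Suppose that every possible window of $m$ consecutive outcomes determines a round in the window and the state of the machine in that round. Then the machine defines a memory-$m$ strategy.*

### 4.2 Traps at memory two

We prove Theorem 1. Call CC and DD *matches*, and CD and DC *mismatches*. Let $r=\mu(u_X+u_Y-\theta)/2$. Then $r(\mathrm{CC})=\alpha$, $r(\mathrm{DD})=-\beta$, and $r=0$ at mismatches. By Eq. (2),

$$g=b-a-r-\gamma,\qquad \gamma=0\text{ in case (a)},\quad\gamma=\beta\text{ in case (b)}.$$

Under Eq. (1), $s_Y$ is a strictly increasing affine function of $\langle r\rangle$. Note that $\delta>4/5$.

**The machines.** Player $X$ cooperates in states $c,c'$ and defects in states $d,d'$. Put $A=(1+2\delta)/(1+\delta)$ and $B=1/(1+\delta)$. After a match, the next state is $c$ or $d$. The other data are in the table.

| State | (a) Level | (a) After a mismatch | (b) Level | (b) After a mismatch |
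|---|---|---|---|---|
| $c$ | $A$ | $c'$ | $2$ | $d'$ |
| $c'$ | $B$ | $d'$ | not used | not used |
| $d'$ | $-B$ | $c'$ | $(1-\beta)/\delta$ | $c$ or $d'$ |
| $d$ | $-A$ | $d'$ | $0$ | $d'$ |

Machine (a) starts in $c$ with probability $1/(2+2\delta)$, and otherwise in $d'$. Machine (b) starts in $d$. Thus $z_*=0$ in both cases. Each round is a stage. When two next states are possible, their probabilities are chosen so that the mean level is $z^+=(z+g)/\delta$.

We check that this can be done. In (a), the deterministic transitions have the required level because $A-1=\delta B=1-B$. For $y\in\{\alpha,\beta\}$, we have $(1-\delta)A\le y<1<B+\delta A$. Hence

$$-\delta A<B-y<A-y\le\delta A,$$

so $z^+\in[-A,A]$ after every match.

In (b), the deterministic transitions have the required level because $g(\mathrm{CD})=-1-\beta$ and $g(\mathrm{DC})=1-\beta$. After a match, $z^+$ is $(2-\mu)/\delta$, $(1-\beta)/\delta^2$ or $0$, all of which lie in $[0,2]$. After a mismatch in $d'$, it is $(1-\beta)(1+\delta)/\delta^2$. This lies between the levels of $d'$ and $c$ because $\delta^2\ge1-\beta$.

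In both machines, the state is determined by $X$'s present action and the preceding outcome. By Lemmas 2 and 3, they are memory-two pcZD strategies.

**The values.** Let $V(s,b)$ be the expectation of $\sum_t\delta^tr(o_t)$ when $X$ starts in state $s$, and $Y$ plays $b$ and then follows $\boldsymbol q^*$. After the first round, $\boldsymbol q^*$ defects exactly after DC.

Define $V_0,V_1$ by $V(s,\mathrm C)=V_0+V_1z(s)$ for $s=c,d$. If $(s,b)$ produces a match $o$, then

$$V(s,b)=r(o)+\delta V_0+V_1\big(z(s)-r(o)-\gamma\big). \tag{5}$$

Taking $(s,b)=(c,\mathrm C)$ gives $(1-\delta)V_0=(1-V_1)\alpha-V_1\gamma$. Equation (5) then gives $V(d',\mathrm D)=V_0+V_1z(d')-(1-V_1)\mu$. We also have $V(d,\mathrm C)=\delta V(d',\mathrm D)$ and $\delta z(d')=z(d)+1-\gamma$. Together, these yield

$$V_1=(1-V_1)\,\omega,\qquad \omega\equiv\alpha+\delta\mu .$$

With $\tilde V=(1+\omega)V$ and $H=(\alpha-\omega\gamma)/(1-\delta)$, we obtain

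$$\tilde V(s,\mathrm C)=H+\omega z(s)\ \ (s=c,c',d),\qquad \tilde V(s,\mathrm D)=H+\omega z(s)-\mu\ \ (s=d,d'). \tag{6}$$

Let $\Delta(s)=\tilde V(s,\mathrm C)-\tilde V(s,\mathrm D)$. Equation (6) gives $\Delta(d)=\mu>0$.

Differentiating the linear equations for the values gives the usual policy-gradient formula [16]. Up to a positive factor,

$$\frac{\partial s_Y}{\partial q_j}(\boldsymbol q^*)=\sum_{t,s}\delta^t\,\Pr(\text{in round }t\text{, the state is }s\text{ and }Y\text{ uses }q_j)\,\Delta(s). \tag{7}$$

**Case (a).** From $(c',\mathrm D)$ or $(d',\mathrm C)$, play alternates between CD and DC forever, so both values are zero. Moreover, $\tilde V(c,\mathrm D)=\delta\tilde V(c',\mathrm C)$. Using $H\ge5$, $\mu<2$ and $\omega B<3/2$, we obtain

$$\Delta(c)=\alpha+\omega\in(0,2+2\delta),\qquad\Delta(c')=H+\omega B>0,\qquad\Delta(d')=\mu+\omega B-H<-\tfrac32 .$$

Under $\boldsymbol q^*$, all four outcomes occur with positive probability. A match is followed by $c$ or $d$, so the derivatives in $q_1$ and $q_4$ are positive. DC occurs only in state $d$ and is followed by $d'$, so the derivative in $q_2$ is negative. CD occurs only in the first round and is followed by $c'$, so the derivative in $q_3$ is positive. The derivative in $q_0$ has the sign of

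$$\Delta(c)+(1+2\delta)\Delta(d')<\tfrac12-\delta<0 .$$

These signs persist near $\boldsymbol q^*=(0;1,0,1,1)$, which is therefore a strict local maximum. It is not global by Lemma 1.

**Case (b).** The hypothesis gives $\omega\beta<(2\alpha+\beta)\beta\le\alpha$, so $H>0$. We have $\tilde V(d',\mathrm D)=\tilde V(d,\mathrm C)/\delta=H/\delta$ and $\tilde V(c,\mathrm D)=\delta\tilde V(d',\mathrm C)$. Let $p$ be the probability of moving from $d'$ to $c$ after a mismatch. Then

$$\tilde V(d',\mathrm C)=\delta^2p\,\tilde V(d',\mathrm C)+(1-p)H,$$

so $0\le\tilde V(d',\mathrm C)\le H$. It follows that $\Delta(d')<0$ and $\Delta(c)\ge H+2\omega-\delta H>0$.

Under $\boldsymbol q^*=(1;1,0,1,1)$, the outcomes DC, DD and CC occur with positive probability, and DC is always followed by $d'$. By Eq. (7), the derivatives in $q_0,q_1,q_4$ are positive and the derivative in $q_2$ is negative. CD never occurs, so changing $q_3$ alone has no effect. Hence, near $\boldsymbol q^*$,

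$$s_Y(\boldsymbol q)\le s_Y(1;1,0,q_3,1)=s_Y(\boldsymbol q^*).$$

This local maximum is not global by Lemma 1. Theorem 1 is proved. ∎

### 4.3 Prescribing the opponent's payoff

In Appendix A, we prove Theorem 3(a) and the following lemma.

**Lemma 4.** *Let $K\subset(0,1)^4$ be compact.*

1. *For $\pi\in\Pi$, the expected sum of $u$ over $t$ rounds is $t\,u^\pi(x)+O(1)$, uniformly in $t$, $x\in K$, and the preceding outcome.*
2. *$L$ and $U$ are well defined and Lipschitz on $K$.*
3. *For each $\rho>0$ there is $\rho'>0$ with the following property. If $x\in K$ and $L(x)+\rho\le y\le U(x)-\rho$, then $\mathcal P(x)$ contains the disc of radius $\rho'$ centered at $(\kappa+\chi(y-\kappa),y)$.*
4. *$L(x)<U(x)$ unless $x_1=x_2=x_3=x_4$ or $1-x_2-x_3+2x_4=\theta(1-x_1+x_4)$.*

We now construct the strategy of Theorem 3(b). It uses two standard devices: treating an estimate as the true parameter [17], and storing information in one's own actions, as in bounded-memory folk theorems [18]. Here, both must be made compatible with the exact relation (1) against all opponents. Implied constants depend only on $T,S,\chi,\kappa,K,\Lambda,\rho$.

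Let $Z$ be a large integer, and assume $1-\delta\le Z^{-2}$. Put

$$k=\lceil20\log_2Z\rceil+1,\qquad N=Mk,\qquad n=\lfloor Z^2/N^5\rfloor,$$

where the constant integer $M\ge3$ is chosen below. The target payoff pair is $u^*(x)=(\kappa+\chi(f(x)-\kappa),f(x))$. The machine alternates between *waiting periods* and *working phases*.

**Waiting.** There are two waiting states, and each waiting round is a stage. In the state of level $Z$, player $X$ cooperates. In the state of level $-Z$, it defects. The game starts in these states with probabilities $\kappa$ and $1-\kappa$, so $z_*=(2\kappa-1)Z$.

For large $Z$, we have $2(1-\delta)Z\le\mu$. In the two states, Eqs. (3) and (4) give, respectively,

$$\begin{aligned}\delta(Z-z^+)&=-g-2(1-\delta)(1-\kappa)Z\ \ge\ g(\mathrm{CC})-g\ \ge0,\\ \delta(Z+z^+)&=g-2(1-\delta)\kappa Z\ \ge\ g-g(\mathrm{DD})\ \ge0 .\end{aligned} \tag{8}$$

Both quantities are $O(1)$, so $z^+$ lies between $0$ and the present level. The machine stays in its state with probability $|z^+|/Z$. Otherwise, it starts a working phase at level $0$.

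**Blocks.** A working phase consists of at most $n$ blocks. Each block is a stage of $N$ rounds. At its start, the machine holds a *record* $\sigma$ consisting of:

- the number $i<n$ of blocks already played in this phase;
- an integer level $z$ with $|z|\le Z/2$;
- the preceding outcome;
- two counters $n'_o\le n_o\le i$ for each outcome $o$, set to zero when the phase starts.

The machine draws a rule $\pi\in\Pi$ as specified below. The number of pairs $(\sigma,\pi)$ is at most $60(Z+1)Z^{18}\le2^{k-1}$. We can therefore give each pair its own code word of $k-1$ actions.

The block has $M$ segments of $k$ rounds. In the first segment, $X$ always cooperates. In the second, it defects once and then plays the code word. In each remaining segment, it defects once and then follows $\pi$.

The first rounds of the first two segments serve as tests. If a test has outcome $o$, then $n_o$ increases by one. If $Y$ cooperates in the next round, $n'_o$ also increases by one.

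At the end of the block, $z^+$ is rounded randomly to an adjacent integer $z'$ with mean $z^+$. Whatever $Y$ does, $|z'-z|=O(N)$, so $|z'|\le Z$. If $|z'|\le Z/2$ and fewer than $n$ blocks have been played, the next block starts at level $z'$. Otherwise, the machine enters the waiting state of level $\pm Z$ with probability $(1\pm z'/Z)/2$.

All transitions obey Eq. (4). By Lemma 2, the machine enforces Eq. (1) exactly.

**Choice of the rule.** Let $F(\sigma,\pi,x)$ be the expected average of $u$ over the block, with weights proportional to $\delta^t$, when $\bar{\boldsymbol q}=x$. We apply Lemma 4(1) to each of the last $M-2$ segments and compare the weights with uniform weights. This gives

$$|F(\sigma,\pi,x)-u^\pi(x)|\le\Gamma_1\big(1/M+1/k+N(1-\delta)\big)\qquad(x\in K),$$

with $\Gamma_1$ independent of $M$.

Choose $M>2\Gamma_1/\rho'$. For large $Z$, the right-hand side is less than $\rho'$. By Lemma 4(3), no line can then separate $u^*(x)$ from all the points $F(\sigma,\pi,x)$, $\pi\in\Pi$. Thus $u^*(x)$ lies in their convex hull.

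Let $\hat x$ be a point of $K$ nearest to the vector of frequencies $n'_o/n_o$, with $0/0=1/2$. The machine draws $\pi$ with probabilities $w_\pi(\sigma)$ such that

$$\sum_\pi w_\pi(\sigma)F(\sigma,\pi,\hat x)=u^*(\hat x). \tag{9}$$

**Memory.** A run of C's by $X$ that lies within segments $2,\dots,M$ of a block has length less than $k$. Any other run of C's can end only at the end of a first segment. Hence the word $\mathrm C^k\mathrm D$ occurs in $X$'s actions exactly at the starts of blocks.

Consider a window of $2N$ rounds. If a block starts in one of its first $N+1$ rounds, the window shows this word and the following code, which gives the state at the start of that block. Otherwise, round $N+1$ is a waiting round, and $X$'s action gives the state. By Lemma 3, the strategy has memory $2N=O(\log Z)$.

**Accuracy.** In Appendix B, we prove that

$$|s_Y(\boldsymbol q)-f(\bar{\boldsymbol q})|=O(Z^{-1}\log^4Z)\qquad\text{on }[0,1]\times K. \tag{10}$$

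Taking $Z=\lceil\Gamma_2\,\varepsilon^{-1}\log^4(1/\varepsilon)\rceil$ with a large constant $\Gamma_2$ proves Theorem 3(b). ∎

### 4.4 Confinement

We prove Theorem 2(a). By Lemma 4, the set $\{L<U\}$ is open and has full measure in $(0,1)^4$. Choose compact subsets $K_0$ and $K$ of this set such that $K_0$ has volume at least $1-\eta/2$ and lies in the interior of $K$.

Let $\Lambda_0$ be a Lipschitz constant of $(L+U)/2$ on $K$, and define

$$f=\frac{L+U}{2}+\frac{32(\Lambda_0+3)}{\eta}\,\varphi,\qquad \varphi(x)=\min_{1\le j\le4}\operatorname{dist}(x_j,\varepsilon\mathbb Z).$$

The Lipschitz constant of $f$ is bounded independently of $\varepsilon$. For small $\varepsilon$, Theorem 3(b) applies with $\rho=\min_K(U-L)/4$. Let $X$ use the resulting strategy.

The set $\{\varphi<\eta\varepsilon/32\}$ has volume at most $\eta/2$ in $[0,1]^4$. Take any $\boldsymbol q$ with $\bar{\boldsymbol q}\in K_0$ outside this set. For small $\varepsilon$, the closed grid cube of side $\varepsilon$ containing $\bar{\boldsymbol q}$ lies in $K$. On its boundary, $\varphi=0$, so $f\le f(\bar{\boldsymbol q})-3\varepsilon$. Hence $s_Y\le s_Y(\boldsymbol q)-\varepsilon$ there, for every first-round probability. Therefore, $\boldsymbol q$ is $\varepsilon$-confined.

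An adapting path from $\boldsymbol q$ cannot leave this cube. On the cube, $s_Y$ varies by $O(\varepsilon)$, and by Lemma 1 it has no global maximum there. ∎

### 4.5 Lower bounds

**Memory.** Against a memory-$m$ strategy, play is a Markov chain on the $\nu=(4^{m+1}-1)/3$ histories of length at most $m$. Its transition probabilities and expected one-round payoffs are affine in $\boldsymbol q$. By Cramer's rule, $s_Y$ is a ratio of polynomials of degree at most $\nu$, with a denominator that does not vanish on $[0,1]^5$ (compare [12]).

By Lemma 1, $s_Y(1;1,1,1,1)>s_Y(1;0,0,0,0)$. Thus $\partial s_Y/\partial q_j\not\equiv0$ for some $j\in\{1,2,3,4\}$. On almost every unit segment in the $q_j$ direction, this derivative has at most $2\nu$ zeros.

From a point farther than $\varepsilon$ from these zeros and from both ends, an adapting path moves more than $\varepsilon$ along the segment. Hence the confined strategies have volume at most $(4\nu+2)\varepsilon\le6\cdot4^m\varepsilon$. This proves Theorem 2(b).

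**Game length.** We let one probability be complex, as Nacu and Peres did for coin simulation [19]. Put $\zeta=\eta/8$ and $h=\zeta\sqrt{1-\delta}$, and fix all coordinates except $q_1$. If $\operatorname{Re}q_1\in[\zeta,1-\zeta]$ and $|\operatorname{Im}q_1|\le h$, then

$$|q_1|+|1-q_1|\le1+h^2/\zeta\le1+(1-\delta)/2 .$$

The probabilities of the histories through round $t$ are polynomials in $q_1$. By induction, their absolute values sum to at most $(1+(1-\delta)/2)^t$. The series for $s_Y$ therefore converges uniformly on this rectangle, and $|s_Y|\le2(T-S)$ there.

Let $I$ be a real interval of length $h$ centered in $[2\zeta,1-2\zeta]$, and let $J=\lceil\log_2(8(T-S)/\varepsilon)\rceil$. By Cauchy's estimates, the Taylor polynomial of degree $J$ at the center approximates $s_Y$ on $I$ within $2(T-S)2^{-J}\le\varepsilon/4$.

Consider a confined point of $I$ farther than $\varepsilon$ from the ends. On each side, within distance $\varepsilon$, the payoff is lower by at least $\varepsilon$ at some point. The Taylor polynomial is therefore nonconstant and has a critical point within distance $\varepsilon$. Hence the confined points of $I$ have total length at most $2J\varepsilon$.

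At most $2/h$ such intervals cover $[2\zeta,1-2\zeta]$. Integrating over the other coordinates, we obtain $\eta\le4\zeta+4J\varepsilon/h$. Thus $\sqrt{1-\delta}\le64J\varepsilon/\eta^2$, which proves Theorem 2(c). ∎

## 5 Numerical examples

We evaluate the formulas of Section 4.2 at $(T,S)=(1.5,-0.5)$ and $\delta=0.99$, a setting used in [10]. Take $\chi=3$. Then $\alpha=\beta=1/4$, and both parts of Theorem 1 apply.

Machine (a) enforces $s_X-\frac12=3(s_Y-\frac12)$. It starts in $c$ with probability $0.251$. After a match in $c,c',d',d$, it moves to $c$ with probability $0.921$, $0.585$, $0.415$, $0.079$, respectively. At the trap, $(s_X,s_Y)\approx(0.919,0.640)$. Unconditional cooperation would give $(1.1,0.7)$.

Machine (b) enforces $s_X=3s_Y$. After a match in $c,d',d$, it moves to $c$ with probability $0.758$, $0.383$, $0$, respectively. After a mismatch in $d'$, it does so with probability $0.616$. At the trap, $(s_X,s_Y)\approx(0.860,0.287)$. Unconditional cooperation would give $(1.2,0.4)$, so each player loses about 28%.

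For these payoffs, the condition of Theorem 1(b) is $1<\chi\le5$. The conventional payoffs $(T,R,P,S)=(5,3,1,0)$ normalize to $(T,S)=(2,-0.5)$, and the condition is then $1<\chi\le2$.

## 6 Discussion

The theorems of Chen and Zinger [9] and of Miyagawa, Mamiya and Ichinose [10] show that memory-one pcZD strategies lead an adaptive player to cooperation when $0<T+S<2$. We have shown that the payoff relation does not account for this. The relation determines the best reply (Lemma 1). In a long game, however, its only constraint on the payoffs of fully mixed opponents is, to leading order, that they lie between $L$ and $U$ (Theorem 3). Two rounds of memory suffice to create a trap. With memory $m$ and a sufficiently long game, most initial strategies can be confined at a scale exponentially small in $m$. Thus longer memory, which adds no enforceable relations [8], does change how an opponent learns.

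Two questions remain. First, Theorem 1 treats the baselines $\kappa=\theta/2$ and $\kappa=0$, whereas Theorem 2 covers every baseline with a larger memory. We do not know the least memory that permits a trap for each $(\chi,\kappa)$, in particular for generous strategies. Second, the bounds on the game length in Theorem 2 differ by a power of $\log(1/\varepsilon)$, and the correct power is unknown.

## Appendix A Properties of $L$ and $U$

Choose $\zeta>0$ with $K\subset[\zeta,1-\zeta]^4$, and let $x$ range over this cube. Write $x_o$ for $Y$'s cooperation probability after outcome $o$.

**Lemma 4(1).** Let $Q$ be the transition matrix of outcomes under $\pi\in\Pi$. A recurrent class that contains an outcome $ab$ contains both $a\mathrm C$ and $a\mathrm D$. Two recurrent classes can therefore exist only under Repeat. Hence the stationary row vector $v$ is unique, and $I-Q+\boldsymbol 1v$ is invertible.

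It follows that $u^\pi(x)$ is smooth in $x$, and that $u-u^\pi(x)=(I-Q)W$ for a uniformly bounded function $W$ of the outcome. Summing over rounds proves the claim. By summation by parts, the discounted average under $\pi$ is $u^\pi(x)+O(1-\delta)$.

**Lemma 4(2).** Let $g^\pi(x)$ be the stationary mean of $g$. By Eq. (3), it is negative when $X$ always cooperates and positive when $X$ always defects. Both values are bounded away from zero on the cube. Thus $\mathcal P(x)$ has points strictly on both sides of the line (1), and $L$ and $U$ are well defined.

Linear programming duality gives

$$U(x)=\min_{\lambda\in\mathbb R}\max_{\pi\in\Pi}\big(u_Y^\pi(x)+\lambda g^\pi(x)\big). \tag{A.1}$$

The two constant rules show that the minimizing $\lambda$ is uniformly bounded. Hence $U$ is Lipschitz. Replacing $u_Y$ by $-u_Y$ gives the claim for $L$.

**Theorem 3(a).** Take the minimizing $\lambda$ in Eq. (A.1). A pcZD strategy has $s_Y=\langle u_Y+\lambda g\rangle$. After the first round, maximizing this quantity over all strategies of $X$ is a finite discounted Markov decision problem whose state is the last outcome. Such a problem has an optimal deterministic stationary rule [20].

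From any given state, Repeat acts as a constant rule. The optimal value is therefore at most $U(x)+O(1-\delta)$. The lower bound follows in the same way.

**Lemma 4(3).** If $L(x)<y<U(x)$, the corresponding point lies strictly inside a chord of $\mathcal P(x)$, and $\mathcal P(x)$ has points on both sides of that chord. The point is therefore interior. Its distance to the boundary is continuous in $(x,y)$, so compactness gives $\rho'$.

**Lemma 4(4).** This is a version of the fact that only ZD and unconditional strategies enforce linear relations [5]. We give a direct proof.

Suppose that $L(x)=U(x)$. Since $\mathcal P(x)$ has points on both sides of the line (1), it must be a segment. Hence some affine function $h$ of $(u_X,u_Y)$, not zero at all outcomes, has stationary mean zero under every $\pi\in\Pi$.

Let $Q$ be the transition matrix when $X$ plays tit-for-tat, and solve $h=(I-Q)W$. For an outcome $o=ab$, reverse the response of tit-for-tat to $o$. The new rule belongs to $\Pi$. Let $Q'$ and $v'$ be its transition matrix and stationary vector. This rule can still switch to $a$ from the other action, so $v'(o)>0$. From $0=v'h=v'(Q'-Q)W$, we obtain

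$$x_o\,[W(\mathrm{CC})-W(\mathrm{DC})]+(1-x_o)\,[W(\mathrm{CD})-W(\mathrm{DD})]=0 .$$

If the $x_o$ are not all equal, both brackets vanish. Then $W(ab)$ depends only on $b$, and $h(ab)$ is a nonzero multiple of $b-x_{ab}$. Every affine function of the payoffs satisfies

$$h(\mathrm{CD})+h(\mathrm{DC})-2h(\mathrm{DD})=\theta\,[h(\mathrm{CC})-h(\mathrm{DD})].$$

Substitution gives $1-x_2-x_3+2x_4=\theta(1-x_1+x_4)$. ∎

## Appendix B Derivation of Eq. (10)

Fix $\boldsymbol q$ with $x=\bar{\boldsymbol q}\in K\subset[\zeta,1-\zeta]^4$. We first study one working phase, conditionally on the past. Let $I_i$ indicate that block $i$ is played, for $0\le i<n$. Let $\mathcal F_i$ be the information available just before its rule is drawn. For the analysis, we freeze the counters and the rounded level after the last block of the phase.

**The estimate of $x$.** As a function of $i$, the quantity $n'_o-x_on_o$ is a martingale with increments bounded by one. Its mean absolute value after $i$ blocks is at most $\sqrt i$.

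Each played block increases $n_o$ with conditional probability at least $\zeta$, because $X$ cooperates in one test and defects in the other. Applying Chebyshev's inequality to $n_o$ minus the sum of these conditional probabilities gives, for $i\ge1$,

$$\Pr(I_i=1,\ n_o<\zeta i/2)\le4/(\zeta^2i).$$

Passing to a nearest point of $K$ at most doubles the error. Hence the estimate $\hat x_i$ used in block $i$ satisfies

$$\mathbb E\big[I_i\,|\hat x_i-x|\big]=O\big((i+1)^{-1/2}\big). \tag{B.1}$$

**The error of a block.** Let $D_i=I_i\sum_{t<N}\delta^t(u(o_t)-u^*(x))$, where time is counted from the start of block $i$. Coupling $Y$'s actions round by round gives

$$|F(\sigma,\pi,x)-F(\sigma,\pi,\hat x_i)|=O(N|x-\hat x_i|).$$

By Eq. (9) and the Lipschitz bound on $f$, we have $|\mathbb E[D_i\mid\mathcal F_i]|=O(N^2I_i|\hat x_i-x|)$. Equation (B.1) now yields

$$\mathbb E\sum_{i<n}\big|\mathbb E[D_i\mid\mathcal F_i]\big|=O(N^2\sqrt n)=O(Z/\sqrt N). \tag{B.2}$$

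**The length of a phase.** Let $G_i$ be the discounted sum of $g$ in block $i$. Since $u^*(x)$ lies on the line (1), $G_i$ is a fixed linear function of $D_i$. In a played block, the level changes by

$$G_i+(\delta^{-N}-1)(z_i-z_*+G_i)+\text{a rounding error of conditional mean zero}.$$

This change is $O(N)$, and its middle term is $O(N/Z)$. We bound the conditional means of the $G_i$ by Eq. (B.2), and the martingale part by Doob's inequality. This gives

$$\mathbb E\max_{i\le n}|z_i|=O\big(Z/\sqrt N+nN/Z+N\sqrt n\big)=o(Z).$$

By Markov's inequality, for large $Z$ the phase contains all $n$ blocks with probability at least $1/2$.

**Summing over cycles.** A *cycle* is a waiting period followed by a working phase. In each waiting round, except possibly the first round of the game, a mismatch has probability at least $\zeta$. By Eqs. (3) and (8), a mismatch ends the wait with probability at least a positive constant times $1/Z$. The expected waiting time is therefore $O(Z)$.

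Together with Eq. (B.2), this shows that the sum of $u-u^*(x)$ over a cycle, discounted to its start, has conditional expectation $O(Z)$.

Let $\tau_j$ be the first round of cycle $j\ge0$. Each cycle lasts at least $nN$ rounds with conditional probability at least $1/2$. Since $nN(1-\delta)\le1$,

$$\sum_{j\ge0}\mathbb E\,\delta^{\tau_j}\le\sum_{j\ge0}\Big(\frac{1+\delta^{nN}}2\Big)^j=\frac2{1-\delta^{nN}}\le\frac4{nN(1-\delta)} .$$

Therefore, $|\langle u\rangle-u^*(x)|=O(Z/(nN))=O(N^4/Z)$, which gives Eq. (10). ∎
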